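# Metaplectic Neural Networks of Subexponential Width Are Locally Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a structure theorem for shallow networks built from metaplectic atoms. If the width is subexponential in the dimension, then on most blocks of boundedly many variables the network is close to a mixture of Gaussians. Every neuron may have its own activation and its own symplectic matrix, and no bound is imposed on the weights or the energy. We give two applications to interacting Schrödinger equations in $d$ variables. For anharmonic crystals, networks of width $e^{o(d)}$ reach asymptotically the same energy per site as a single Gaussian, and this is strictly above the ground state energy per site. For harmonic oscillators coupled by a non-constant symmetric Barron pair potential, the width needed to approximate the solution is $e^{\Theta(d)}$, at every fixed accuracy and at all times outside a discrete set.

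**Keywords:** Metaplectic Operator, Neural Network, Gaussian Rank, Schrödinger Equation, Curse of Dimensionality

**2020 MSC:** 41A46, 41A63, 35Q41, 68T07, 81S30.

## 1. Introduction

Barron's theorem [4] shows that shallow networks can approximate some functions of many variables at a rate independent of the dimension. Which functions qualify depends on the dictionary. Abdeljawad, Carioni and Cordero [1] proposed the neural metaplectic dictionary $\mathbb D_S$, whose atoms are
$$x\mapsto \sigma(\omega\cdot B^{-1}x+b)\cos(\pi x\cdot B^{-1}Ax-\theta), \tag{1.1}$$
where $A,B$ are blocks of a free symplectic matrix $S$. They proved the rate $N^{-1/2}$ on the associated Barron spaces. Their motivation was the Schrödinger equation: quadratic Hamiltonians have metaplectic propagators, and suitable perturbations have generalized metaplectic propagators [7]. Their experiments in one space dimension support the choice. This leaves the main question open. Do such networks avoid the curse of dimensionality when the Hamiltonian is not quadratic?

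The same question arises for sums of Gaussian wave packets, where the least number of terms is called the Gaussian rank. Lower bounds are difficult because the atoms are not orthogonal and large coefficients may cancel. The Fourier argument of Eldan and Shamir [9] uses that the spectrum of a ridge function lies on a line, which fails for chirps.

Cottier and Chabaud [8] proved a superpolynomial bound for sums of coherent states and asked about general Gaussians. The closest result to ours is due to Wei, Wu, Liu and Liu [19], who showed that tensor powers of any non-Gaussian function have exponential approximate Gaussian rank. Related bounds for product states appear in [18]. For fermions, Matsuda, Hoshino, Oshikawa and Ashida [13] go beyond products when a measure of non-Gaussianity per site exceeds a fixed threshold. These results do not cover the solutions of interacting Schrödinger equations on $\mathbb R^d$, and they do not determine the energy that a network of given width can reach.

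### 1.1 Main contributions

We consider all sums
$$g(x)=\sum_{i=1}^N F_i\big(q_{i,1}(x),\dots,q_{i,r}(x)\big), \tag{1.2}$$
where the $q_{i,s}$ are real polynomials of degree at most two and the $F_i$ are arbitrary functions. Both (1.1) and Gaussian wave packets have this form with $r=2$.

Our main result is Theorem 4.2. Let $\|g\|_{L^2(\mathbb R^d)}=1$, and let $Q_1,\dots,Q_n$ be the marginals of the spectrogram of $g$ on $n$ disjoint blocks of $m$ variables. Then, for every $\varepsilon>0$,
$$\frac1n\sum_{j=1}^n \operatorname{dist}_{L^1}\big(Q_j,\ \text{mixtures of spectrograms of Gaussians}\big)\le \varepsilon+C_{m,\varepsilon}\,\frac{\log N+r\log(d+1)}{n}. \tag{1.3}$$
Thus an exponential lower bound for a target can be read from its local marginals. No product structure, spectral gap or decay of correlations is needed. We derive two consequences.

* **Stationary problem (Theorem 5.1).** For anharmonic crystals in any lattice dimension and at any coupling, the least energy per site of networks of width $e^{o(d)}$ converges to that of one Gaussian. Such networks recover a vanishing fraction of the gap to the ground state energy. This includes the lattice $\phi^4$ model.
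* **Time-dependent problem (Theorem 5.2).** For oscillators coupled by any bounded, continuous, symmetric, non-constant pair potential, and for all times outside a discrete set, the solution is asymptotically orthogonal to all networks of width $e^{cd}$. For Barron potentials, width $e^{Cd}$ suffices.

The proof starts from a dimension count for derivatives multiplied by polynomials. This is Bernstein's filtration [5], and it underlies Kayal's method of shifted partial derivatives [12]. We also use the reduction of correlations by conditioning on random coordinates [3, 6, 14, 17], the tensorization argument for less noisy channels [16], and an entropy comparison of Gao and Rouzé [11]. The new step is Proposition 4.1, which links the dimension count to the classical correlations of the spectrogram.

Our constants are not explicit, and the results are asymptotic in $d$. They say nothing against the low-dimensional experiments of [1], and they do not cover deep networks with a wide first layer.

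### 1.2 Outline of the paper

Section 2 collects facts on spectrograms and entropy. Section 3 introduces the metaplectic multiplicity and bounds it for networks. Section 4 proves the structure theorem, and Section 5 applies it to Schrödinger equations. The appendix proves the entropy inequality for one block.

## 2. Preliminaries

Inner products are antilinear in the first argument. A *state* is a positive operator of trace one, and a unit vector is identified with the projection onto it. For the standard facts below we refer to [10].

### 2.1 Gaussians and spectrograms

A *Gaussian* on $\mathbb R^m$ is a function $e^{-q}$, where $q$ is a complex polynomial of degree two whose quadratic part has positive definite real part. Up to scalars, these are the images of $\varphi(x)=\pi^{-m/4}e^{-|x|^2/2}$ under metaplectic operators and time-frequency shifts. The set $\mathcal G_m$ of Gaussians of norm one is closed in $L^2$. This follows from Hurwitz's theorem, since Gaussians are exactly the functions with zero-free Bargmann transform.

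Write $\Xi=(x,-i\nabla)$ and $\hat n=\frac12(|x|^2-\Delta-m)$. For $z=(u,\xi)\in\mathbb R^{2m}$, set $T_zf(x)=e^{i\xi\cdot x}f(x-u)$ and $\varphi_z=T_z\varphi$. Integrals, densities and entropies on phase space refer to Lebesgue measure divided by $(2\pi)^m$. For trace class $O$,
$$\int T_zOT_z^*\,dz=(\operatorname{tr}O)\,I. \tag{2.1}$$

The *spectrogram* of a state $\rho$ is $Q_\rho(z)=\langle\varphi_z,\rho\varphi_z\rangle$. It is a probability density bounded by one, and $\|Q_\rho-Q_{\rho'}\|_{L^1}\le\|\rho-\rho'\|_1$. We measure non-Gaussianity by the convex function
$$\operatorname{ng}(\rho)=\operatorname{dist}_{L^1}\big(Q_\rho,\operatorname{conv}\{Q_G:G\in\mathcal G_m\}\big)\in[0,2].$$

The localization operator $O_\phi=\int\phi(z)|\varphi_z\rangle\langle\varphi_z|\,dz$ satisfies
$$\operatorname{tr}\rho O_\phi=\int\phi\,Q_\rho,\qquad \|O_\phi f\|^2\le\int|\phi|^2Q_f. \tag{2.2}$$
Every polynomial in $\Xi$ equals $O_\phi$ for a polynomial $\phi$ of the same degree, depending linearly on it. The map $\rho\mapsto Q_\rho$ is injective on the trace class. By the Hahn–Banach theorem, every compact self-adjoint operator is therefore a norm limit of operators $O_\phi$ with $\phi\in C_c$ real.

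A *block* is a subset $B$ of the $d$ variables. The *marginal* $\rho_B$ of a unit vector $f\in L^2(\mathbb R^d)$ is its partial trace over the other variables. If $Z$ has density $Q_f$, then $Z_B$ has density $Q_{\rho_B}$. Given $Z_B=z$, the other coordinates have density $Q_{f'}$, where $f'$ is the normalized partial inner product of $\varphi_z$ with $f$.

The next lemma will supply moment bounds without any assumption on the network.

**Lemma 2.1.** *For $\gamma>0$, let $\theta=(1-e^{-\gamma})^me^{-\gamma\hat n}$ and $M_y=T_y\theta^{1/2}T_y^*$. The kernel of $M_y$ is a Gaussian, and for every state $\rho$,*
$$\int M_y^2\,dy=I,\qquad \int T_y^*M_y\rho M_yT_y\,dy=\theta .$$
*Moreover, $\rho'=\int M_y\rho M_y\,dy$ satisfies $\|Q_{\rho'}-Q_\rho\|_{L^1}\le\sqrt{m\gamma}$.*

*Proof.* The kernel is given by Mehler's formula, and both identities follow from (2.1). Write $\theta^{1/2}=\int a(z)T_z\,dz$ with $a(z)=\operatorname{tr}(T_z^*\theta^{1/2})$. Plancherel's theorem in $y$ gives
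$$\rho'=\int|a(z)|^2\,T_z\rho T_z^*\,dz,$$
and $|a|^2$ is the centred normal density with covariance $\tanh(\gamma/4)I$. By (2.1), the distance $\|Q_{T_z\rho T_z^*}-Q_\rho\|_{L^1}$ is at most the trace norm distance between $\varphi_{-z}$ and $\varphi$, which is at most $\sqrt2|z|$. Averaging over $z$ proves the estimate. ∎

### 2.2 The uncertainty principle

Fix $\beta,\varepsilon>0$. We call a state $\omega$ *regular* if $\operatorname{tr}[T_y^*\omega T_y(1+\hat n)^8]\le\beta$ for some $y$. We call it *far* if its trace norm distance from $\mathcal G_m$ is at least $\varepsilon$. Set $s(\omega)=m+1$ if $\omega$ is far, and $s(\omega)=m$ otherwise.

**Lemma 2.2.** *If $\operatorname{tr}\omega(1+\hat n)^8\le\beta$, there are polynomials $A_1,\dots,A_{s(\omega)}$ of degree one in $\Xi$, with coefficients bounded in terms of $m,\beta,\varepsilon$, such that*
$$\operatorname{tr}\omega A_a=0,\qquad \operatorname{tr}\omega A_b^*A_a=\delta_{ab}.$$

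*Proof.* Let $\tilde\Xi=\Xi-\operatorname{tr}\omega\Xi$ and $\Gamma_{ab}=\operatorname{tr}\omega\tilde\Xi_a\tilde\Xi_b$. Then $\Gamma\ge0$ and $\Gamma-\overline\Gamma=iJ$, where $J$ is the standard symplectic matrix. Hence $\Gamma\ge iJ$, and the $m$ largest eigenvalues of $\Gamma$ are at least one.

Suppose that the next eigenvalue vanishes. For $c$ in the $m$-dimensional kernel of $\Gamma$, the operator $c\cdot\tilde\Xi$ annihilates the range of $\omega$. If $c\ne0$, it cannot be a multiplication operator. So every $\psi$ in that range solves the same system $\partial_a\psi=l_a\psi$, $1\le a\le m$, with $l_a$ affine. It follows that $\omega\in\mathcal G_m$.

The far states satisfying the moment bound form a compact set on which $\Gamma$ is continuous. On this set the $(m+1)$-st eigenvalue is therefore bounded below. Take $A_a=\gamma_a^{-1/2}c_a\cdot\tilde\Xi$, where $c_a$ are orthonormal eigenvectors for the $s(\omega)$ largest eigenvalues $\gamma_a$. ∎

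### 2.3 Relative entropy

For finite-dimensional states, let $D(\rho\|\mu)=\operatorname{tr}\rho(\log\rho-\log\mu)$ and $I(W:R)=D(\rho_{WR}\|\rho_W\otimes\rho_R)$. Classical variables are treated as diagonal states. We use the monotonicity of $D$ under channels, that is, completely positive trace-preserving maps, and the identity
$$D(\rho_{ER}\|\mu\otimes\mu')=D(\rho_{ER}\|\mu\otimes\rho_R)+D(\rho_R\|\mu'). \tag{2.3}$$

Let $Z=(Z_1,\dots,Z_k)$ have density $Q_\psi$, where $\psi$ is a function of $k$ blocks. Its *total correlation* is
$$\operatorname{TC}(\psi)=\sum_{j=1}^k\mathrm h(Z_j)-\mathrm h(Z),$$
with $\mathrm h$ the differential entropy. It is the relative entropy of $Q_\psi$ with respect to the product of its marginals.

## 3. Function Classes for Metaplectic Approximation

**Definition 3.1 (Networks).** The class $\mathcal N_{N,r}(\mathbb R^d)$ consists of the functions $g\in L^2(\mathbb R^d)$ of the form (1.2), where each $F_i:\mathbb R^r\to\mathbb C$ is Borel and each summand is integrable against all Schwartz functions.

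A sum of $N$ atoms (1.1) with locally bounded activations belongs to $\mathcal N_{N,3}$ after restriction to a ball. The matrices $S$ may differ from atom to atom.

A *Gaussian operator* is an integral operator $L^2(\mathbb R^d)\to\mathscr S(\mathbb R^{d'})$ whose kernel is a Gaussian on $\mathbb R^{d'+d}$. Let $\mathscr W_p$ be the span of the operators $y^\alpha\partial^{\alpha'}$ with $|\alpha|+|\alpha'|\le p$.

**Definition 3.2 (Metaplectic multiplicity).** For $g\in L^2(\mathbb R^d)$, let $\mathfrak m(g)$ be the least $\mathfrak m\ge1$ such that
$$\dim\big(\mathscr W_p\,\mathcal Kg\big)\le\mathfrak m\binom{d'+p}{p}$$
for all $0\le p\le d'\le d$ and all Gaussian operators $\mathcal K:L^2(\mathbb R^d)\to\mathscr S(\mathbb R^{d'})$.

Taking a partial inner product with a Gaussian does not increase $\mathfrak m$, because tensor products of Gaussians are Gaussians. Hence $\mathfrak m$ does not increase when the spectrogram is conditioned on some blocks.

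**Proposition 3.3.** *Every $g\in\mathcal N_{N,r}(\mathbb R^d)$ satisfies $\mathfrak m(g)\le N(d^2+1)^r$.*

*Proof.* Consider one summand $F(q)$, and set $e_\lambda=e^{i\lambda\cdot q}$ for $\lambda\in\mathbb R^r$. The integrand defining $\mathcal Ke_\lambda(y)$ has the form
$$C(\lambda)\exp\big(-\tfrac12x\cdot\Theta(\lambda)x-x\cdot(By+b(\lambda))-q_0(y)\big).$$
Here $\Theta$ and $b$ are affine in $\lambda$, $\operatorname{Re}\Theta>0$, and $q_0$ is quadratic. Integration in $x$ gives
$$\nabla\mathcal Ke_\lambda=\big[B^T\Theta(\lambda)^{-1}(By+b(\lambda))-\nabla q_0(y)\big]\mathcal Ke_\lambda .$$
After multiplication by $\det\Theta(\lambda)\neq0$, the bracket is a polynomial of degree at most one in $y$ and at most $d$ in $\lambda$. By induction, every $A\in\mathscr W_p$ satisfies
$$A\mathcal Ke_\lambda=(\det\Theta(\lambda))^{-p}P_A(y,\lambda)\,\mathcal Ke_\lambda,$$
where $P_A$ has degree at most $p$ in $y$ and at most $pd$ in $\lambda$. The kernel of the linear map $A\mapsto P_A$ thus has codimension at most $(d^2+1)^r\binom{d'+p}{p}$.

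Let $A$ lie in this kernel and fix $y$. Then $A\mathcal Kf(y)=\int f\kappa\,dx$ for a Schwartz function $\kappa$. The image of the measure $\kappa\,dx$ under $q$ has vanishing Fourier transform, so it is zero. Therefore $A\mathcal K[F(q)]=0$. Intersecting the kernels for the $N$ summands proves the claim. ∎

## 4. Local Structure of Metaplectic Networks

We first treat functions whose spectrogram is close to a product. Conditioning will then reduce the general case to this one.

**Proposition 4.1.** *For all $m,\beta,\varepsilon$ there is $C_0$ with the following property. Let $\psi\in\mathscr S(\mathbb R^{mk})$ be a unit vector and let $\mathfrak m\geq1$ satisfy*
$$\dim\mathscr W_p\psi\le\mathfrak m\binom{mk+p}{p},\qquad 0\le p\le k.$$
*Among the $k$ block marginals $\omega_j$ of $\psi$, let $k_{\rm far}$ be far and $k_{\rm irr}$ fail to be regular. Then*
$$k_{\rm far}\le(m+1)k_{\rm irr}+\varepsilon k+C_0\big(1+\log\mathfrak m+\operatorname{TC}(\psi)\big). \tag{4.1}$$

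*Proof.* Let $\tau>0$ be small and $\ell=\log(1/\tau)$. Constants $C$ depend only on $m,\beta,\varepsilon$. Number the regular blocks $1,\dots,k'$ and set $s_j=s(\omega_j)$.

For each $j\le k'$, Lemma A.1 provides a channel $\mathcal E_j$, a diagonal state $\mu_j$, and a finite-valued function $W_j$ of $Z_j$. Apply $\mathcal E_j$ to every regular block and trace out the other blocks. Call the resulting state $\rho_E$, and set $\mu=\bigotimes_j\mu_j$. We estimate $D(\rho_E\|\mu)$ from both sides.

*Step 1: Upper bound.* For $0\le j\le k'$, apply $\mathcal E_i$ to the blocks $i\le j$, and measure $W_i$ on the blocks $j<i\le k'$. Let $D_j$ be the relative entropy of the output with respect to
$$\bigotimes_{i\le j}\mu_i\otimes\bigotimes_{i>j}\operatorname{law}(W_i).$$
Then $D_{k'}=D(\rho_E\|\mu)$, and $D_0\le\operatorname{TC}(\psi)$ by monotonicity.

Let $R$ consist of the outputs of all regular blocks other than $j$. These are the same in $D_j$ and in $D_{j-1}$. By (2.3) and (A.2),
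$$D_j-D_{j-1}=D(\rho_{E_jR}\|\mu_j\otimes\rho_R)-I(W_j:R)\le C\tau\ell^{-1/2}.$$
Hence
$$D(\rho_E\|\mu)\le\operatorname{TC}(\psi)+Ck\tau\ell^{-1/2}. \tag{4.2}$$

*Step 2: Lower bound.* The output space has a basis of words $\mathbf a$ with letters $a_j\in\{0,1,\dots,s_j,\bot\}$. Group the words by the set $F$ of positions carrying $\bot$ and the number $p$ of positions carrying a positive integer.

By (A.1), the compression of $\rho_E$ to one group is the transposed Gram matrix of the vectors
$$\tau^{p/2}\Big(\prod_{j\in F}K_{j,\bot}\prod_{j\notin F}K_{j,0}\Big)\Big(\prod_{j:\,a_j\ge1}A_{j,a_j}\Big)\psi .$$
The first operator is the same for the whole group, and the second lies in $\mathscr W_p$. So the compression has rank at most $\mathfrak m\binom{mk+p}{p}$.

Let $\Pi$ be the sum of the support projections of all these compressions. Then $\operatorname{tr}\Pi\rho_E=1$. On the group $(F,p)$, the state $\mu$ is the scalar $\tau^{p+4|F|/3}\prod_j(1+s_j\tau+\tau^{4/3})^{-1}$. Summing over $F$ and $p$ gives
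$$\operatorname{tr}\Pi\mu\le\mathfrak m\,(1-\tau)^{-mk-1}\prod_{j\le k'}\frac{1+\tau^{4/3}}{1+s_j\tau+\tau^{4/3}} .$$
Monotonicity under the measurement $\{\Pi,I-\Pi\}$ now yields
$$D(\rho_E\|\mu)\ge-\log\operatorname{tr}\Pi\mu\ge\tau\Big(\sum_{j\le k'}s_j-mk-1\Big)-Ck\tau^2-\log\mathfrak m. \tag{4.3}$$

*Step 3: Conclusion.* We have $\sum_js_j-mk\ge k_{\rm far}-(m+1)k_{\rm irr}$. Compare (4.2) with (4.3), divide by $\tau$, and fix $\tau$ so small that $C(\ell^{-1/2}+\tau)\le\varepsilon$. This proves (4.1) with $C_0=1/\tau$. ∎

**Theorem 4.2 (Local Gaussianity).** *For all $m\in\mathbb N$ and $\varepsilon>0$ there is $C$ with the following property. If $g\in L^2(\mathbb R^d)$ is a unit vector with marginals $\rho_1,\dots,\rho_n$ on disjoint blocks of size $m$, then*
$$\frac1n\sum_{j=1}^n\operatorname{ng}(\rho_j)\le\varepsilon+C\,\frac{1+\log\mathfrak m(g)}{n}.$$

Together with Proposition 3.3, this gives (1.3).

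*Proof.* Conditioning the spectrogram on the variables outside the blocks does not increase $\mathfrak m$, and it writes each $\rho_j$ as an average of conditional marginals. By convexity we may thus assume $d=mn$.

*Step 1: Regularization.* Take $\gamma=\varepsilon^2/m$ in Lemma 2.1. Let $(Y,Z)$ have the joint density
$$\big|\langle\varphi_z,(M_{y_1}\otimes\dots\otimes M_{y_n})g\rangle\big|^2 .$$
Fix a set $J$ of $k$ blocks. Given $Y$ and $Z_{J^c}$, the vector $Z_J$ has density $Q_\psi$, where $\psi$ is the normalized image of $g$ under
$$\bigotimes_{j\in J}M_{Y_j}\otimes\bigotimes_{j\notin J}\langle M_{Y_j}\varphi_{Z_j},\,\cdot\,\rangle .$$
This is a Gaussian operator, so Proposition 4.1 applies to $\psi$ with $\mathfrak m=\mathfrak m(g)$. By Lemma 2.1, the marginals $\omega_j$ of $\psi$ satisfy
$$\mathbb E\,\omega_j=\int M_y\rho_jM_y\,dy,\qquad \mathbb E\,T_{Y_j}^*\omega_jT_{Y_j}=\theta. \tag{4.4}$$
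The first identity gives
$$\operatorname{ng}(\rho_j)\le\varepsilon+\mathbb E\operatorname{ng}(\omega_j). \tag{4.5}$$
By the second identity and Markov's inequality, we can choose $\beta=\beta(m,\varepsilon)$ so that $(m+1)\mathbb E k_{\rm irr}\le\varepsilon k$. This fixes $C_0$.

*Step 2: Choice of the number of blocks.* Let $j_1,\dots,j_n$ be a uniformly random ordering of the blocks. Define
$$h_k=\mathbb E\,\mathrm h(Z_{j_1}\mid Y,Z_{j_{k+1}},\dots,Z_{j_n}),\qquad 1\le k\le n.$$
Conditional densities are spectrograms and are bounded by one, so $h_k\ge0$. By (4.4), $Z_j-Y_j$ has density $Q_\theta$. Hence $h_k\le h_*$, where $h_*$ is the entropy of $Q_\theta$.

Take $J=\{j_1,\dots,j_k\}$ and write $\bar h_k=k^{-1}\sum_{i\le k}h_i$. The chain rule and the symmetry of the ordering give
$$t_k:=\frac1k\,\mathbb E\operatorname{TC}(\psi)=h_k-\bar h_k .$$
Since $\bar h_k-\bar h_{k-1}=t_k/(k-1)$, we obtain
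$$\sum_{k=2}^n\frac{t_k}{k-1}\le h_* .$$
Choose $\delta\in(0,1)$ with $C_0h_*\le\varepsilon\log(1/\delta)$. We may assume $\delta n\ge1$, since otherwise the theorem holds with $C=2/\delta$. The sum of $1/(k-1)$ over $\delta n<k\le n$ is at least $\log(1/\delta)$. So some $k>\delta n$ satisfies $C_0t_k\le\varepsilon$.

*Step 3: Conclusion.* For this $k$, taking expectations in (4.1) gives
$$\frac{\mathbb Ek_{\rm far}}k\le3\varepsilon+C_0\frac{1+\log\mathfrak m(g)}{\delta n}.$$
A marginal that is not far has $\operatorname{ng}\le\varepsilon$. Averaging (4.5) over $j\in J$ and over $J$, we find
$$\frac1n\sum_{j=1}^n\operatorname{ng}(\rho_j)\le2\varepsilon+2\,\frac{\mathbb Ek_{\rm far}}k .$$
It remains to replace $\varepsilon$ by $\varepsilon/8$. ∎

**Remark 4.3.** Let $G_1,G_2$ be linearly independent Gaussians of norm one. The function $G_1^{\otimes n}+G_2^{\otimes n}$ shows that mixtures are needed. The function $(G_1+G_2)^{\otimes k}\otimes G_1^{\otimes(n-k)}$ has width $2^k$, and after normalization its average non-Gaussianity is a positive multiple of $k/n$. Thus the scale $\log N\asymp n$ is sharp.

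Since $\mathfrak m$ does not increase under conditioning, Theorem 4.2 improves to a tail bound.

**Theorem 4.4 (Exponential tails).** *For all $m$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. In the setting of Theorem 4.2, assume $1+\log\mathfrak m(g)\le cn$. Let $\phi:\mathbb R^{2m}\to[-1,1]$ be Borel, with $\int\phi\,Q_G\le0$ for all $G\in\mathcal G_m$. If $Z$ has density $Q_g$, then*
$$\mathbb P\Big(\frac1n\sum_{j=1}^n\phi(Z_j)>\varepsilon\Big)\le e^{-\varepsilon^2n/8}.$$

*Proof.* Reveal the $Z_j$ in uniformly random order. As long as at least $\varepsilon n/4$ blocks remain, apply Theorem 4.2 with accuracy $\varepsilon/8$ to the conditional vector. For small $c$, it shows that the next value $\phi(Z_j)$ has conditional mean at most $\varepsilon/4$. The last blocks contribute at most $\varepsilon n/4$ to the sum. The Azuma–Hoeffding inequality bounds the probability of a further deviation of $\varepsilon n/2$ by $e^{-\varepsilon^2n/8}$. ∎

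For a bounded self-adjoint operator $O$ on $L^2(\mathbb R^m)$, write $[O]=\sup_{G\in\mathcal G_m}\langle G,OG\rangle$.

**Corollary 4.5 (Local criterion).** *Let $O$ be compact and self-adjoint, and let $\eta>0$. There are $c>0$ and $\phi:\mathbb R^{2m}\to[-1,1]$ with the following property. Suppose that the marginals of a unit vector $f$ on $n$ disjoint blocks satisfy*
$$\frac1n\sum_{j=1}^n\operatorname{tr}\rho_jO\ge[O]+\eta .$$
*Let $v$ be the variance of $S=\frac1n\sum_j\phi(Z_j)$ under $Q_f$. Then every unit vector $g$ with $1+\log\mathfrak m(g)\le cn$ satisfies*
$$|\langle f,g\rangle|\le\min\big\{1-c,\ e^{-cn}+c^{-1}\sqrt v\big\}.$$

*Proof.* Choose a real $\phi_0\in C_c$ with $\|O_{\phi_0}-O\|\le\eta/4$. Let $\phi$ be a small positive multiple of $\phi_0-[O]-\eta/4$. Then $|\phi|\le1$, $\int\phi\,Q_G\le0$ for all Gaussians, and $\mathbb E_fS\ge2\varepsilon$ for some $\varepsilon=\varepsilon(O,\eta)>0$.

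By (2.1), $|\langle f,g\rangle|\le\int\sqrt{Q_fQ_g}$. Split this integral according to whether $S\le\varepsilon$. The Cauchy–Schwarz inequality and Theorem 4.4 give
$$|\langle f,g\rangle|\le\mathbb P_f(S\le\varepsilon)^{1/2}+e^{-\varepsilon^2n/16}.$$
The probability is at most $1-\varepsilon$ because $S\le1$, and at most $v/\varepsilon^2$ by Chebyshev's inequality. Since $n\ge1/c$, both bounds follow for small $c$. ∎

For $f=\psi^{\otimes n}$ with $\psi$ non-Gaussian, take $O$ to be the projection onto $\psi$. This recovers the exponential bound for tensor powers in [19], without explicit constants, and extends it to the networks (1.2).

## 5. Application: Interacting Schrödinger Equations

Fix $\nu\ge1$. Let $\Lambda\subset\mathbb Z^\nu$ be a cube with $d=|\Lambda|$ sites and one variable $x_a$ per site. Sums over $a\sim b$ run over the nearest-neighbour edges in $\Lambda$.

### 5.1 The stationary problem

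Let $\kappa\ge0$. Let $V\in C^2(\mathbb R)$ be nonnegative and of polynomial growth, with $V(s)\to\infty$ as $|s|\to\infty$. Consider, in the sense of quadratic forms,
$$H_\Lambda=\sum_{a\in\Lambda}\Big(-\frac12\partial_a^2+V(x_a)\Big)+\kappa\sum_{a\sim b}(x_a-x_b)^2 .$$
Let $E_0(\Lambda)$ be its lowest eigenvalue and $E_G(\Lambda)=\inf_{G\in\mathcal G_d}\langle G,H_\Lambda G\rangle$.

Both quantities are $O(d)$. Both are superadditive over disjoint subcubes, since all terms are nonnegative and freezing variables in a Gaussian leaves a Gaussian. Hence the limits
$$\mathsf e_0=\lim_{d\to\infty}E_0(\Lambda)/d,\qquad \mathsf e_G=\lim_{d\to\infty}E_G(\Lambda)/d$$
exist.

**Theorem 5.1 (Variational energy).**

1. *For every $\mathsf e<\mathsf e_G$ there is $c>0$ such that, for large $d$, all unit vectors $f,g$ with $\langle f,H_\Lambda f\rangle\le\mathsf e\,d$ and $\mathfrak m(g)\le e^{cd}$ satisfy $|\langle f,g\rangle|\le1-c$.*
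2. *If $r\ge2$ and $\log N+r\log d=o(d)$, then*
$$\lim_{d\to\infty}\frac1d\inf\big\{\langle g,H_\Lambda g\rangle:g\in\mathcal N_{N,r}(\mathbb R^d),\ \|g\|=1\big\}=\mathsf e_G .$$
3. *If $V$ is not a quadratic polynomial, then $\mathsf e_0<\mathsf e_G$. In particular, part 1 applies to the ground state.*

*Proof. Step 1: A local observable.* Choose a cube $B$ with $E_G(B)>\mathsf e|B|$. We claim that
$$\inf_G\langle G,\min(H_B,M)G\rangle\to E_G(B)\qquad\text{as }M\to\infty .$$
Take vectors $G_M$ that attain the infimum up to $1/M$. For $M\ge M_0\geq1$, their spectral mass above $M_0$ is at most $(E_G(B)+1)/M_0$. Since $H_B$ has compact resolvent, a subsequence converges in norm, and its limit is a Gaussian. Testing this limit against $\min(H_B,M_0)$ and letting $M_0\to\infty$ proves the claim.

Thus, for some $M$ and $\eta>0$, the finite-rank operator $O=M-\min(H_B,M)$ satisfies
$$[O]\le M-\mathsf e|B|-2\eta .$$
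Pack $\Lambda$ with $n=(1-o(1))d/|B|$ disjoint translates of $B$. For large $d$, the marginals of $f$ satisfy
$$\frac1n\sum_j\operatorname{tr}\rho_jO\ge M-\frac{\langle f,H_\Lambda f\rangle}n\ge[O]+\eta .$$
Corollary 4.5 proves part 1. Taking $f=g$ and using Proposition 3.3 gives the lower bound in part 2. A single Gaussian gives the upper bound.

*Step 2: Improving a Gaussian.* Let $G\in\mathcal G_d$ have energy at most $E_G(\Lambda)+1$. Replacing $G$ by $|G|$, we may assume $G>0$. Write $\mathbb E$ for the expectation under $G^2$, $p_a$ for the density of $x_a$, and $l_a=\partial_a\log G$, which is affine.

At least $d/2$ sites satisfy $\mathbb E[l_a^2+V(x_a)]\le C$. At these sites the mean and variance of $x_a$ are bounded, because $V\to\infty$. The variance is also bounded below, because $\operatorname{Var}(x_a)\,\mathbb El_a^2\ge1/4$.

Since $V'$ is not affine, there is a real $\chi\in C_c^\infty(\mathbb R)$ with
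$$\int\chi=\int s\chi(s)\,ds=0,\qquad\int\chi V'=-1 .$$
Set $v_a=\chi/p_a$ at the selected sites and $v_a=0$ elsewhere. These functions have a common compact support and are uniformly bounded in $C^2$.

For small $\delta>0$, let $f_\delta^2$ be the density of $(x_a+\delta v_a(x_a))_a$, with $f_\delta>0$. Its energy is
$$\sum_a\mathbb E\Big[\frac{1}{2(1+\delta v_a')^2}\Big(l_a-\frac{\delta v_a''}{2(1+\delta v_a')}\Big)^2+V(x_a+\delta v_a)\Big]+\kappa\sum_{a\sim b}\mathbb E(x_a-x_b+\delta v_a-\delta v_b)^2 .$$
Given $x_a$, the conditional expectation of an affine function is affine. Hence $v_a(x_a)$ is orthogonal to all affine functions, and the coupling has no term of first order in $\delta$. Integration by parts shows that the first-order kinetic term is
$$-\mathbb E\big[l_a^2v_a'+\tfrac12l_av_a''\big]=\tfrac12(\partial_al_a)\,\mathbb Ev_a'=0,$$
where we used that $p_a'/p_a$ is affine. The potential contributes $-\delta$ at each selected site. Therefore
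$$E_0(\Lambda)\le E_G(\Lambda)+1-\delta d/2+C\delta^2d .$$
A small fixed $\delta$ proves part 3. ∎

### 5.2 The time-dependent problem

Let $U:\mathbb R^2\to\mathbb R$ be bounded, continuous and symmetric. We now take
$$H_\Lambda=H^0+\mathcal U,\qquad H^0=\frac12(-\Delta+|x|^2),\qquad\mathcal U=\sum_{a\sim b}U(x_a,x_b),$$
and $u_\Lambda(t)=e^{-itH_\Lambda}\varphi$. If $U$ is constant, the solution is one Gaussian at all times.

**Theorem 5.2 (Curse of dimensionality).** *Assume that $U$ is not constant.*

1. *There is a set $\mathcal T\subset\mathbb R$ without accumulation points such that, for every $t\notin\mathcal T$, some $c>0$ satisfies*
$$\lim_{d\to\infty}\ \sup\big\{|\langle u_\Lambda(t),g\rangle|:\|g\|=1,\ \mathfrak m(g)\le e^{cd}\big\}=0 .$$
2. *If $U(x)=\int e^{i\xi\cdot x}\,d\lambda(\xi)$ for a finite complex measure $\lambda$, then for all $t$ and $N$ some sum of at most $N$ Gaussians approximates $u_\Lambda(t)$ with $L^2$ error at most $e^{\nu d|t|\,\|\lambda\|}N^{-1/2}$.*

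For such potentials, fixed $t\notin\mathcal T$, fixed $r\ge2$ and any fixed error in $(0,1)$, the least width therefore satisfies $\log N\asymp d$.

Part 1 also applies directly to the dictionary (1.1). If $f_N$ is a sum of $e^{cd/2}$ such atoms and $\Omega$ is any ball, then
$$\|u_\Lambda(t)-f_N\|_{L^2(\Omega)}^2\ge\|u_\Lambda(t)\|_{L^2(\Omega)}^2-o(1).$$
Asymptotically, the network does no better than the zero function.

*Proof.* For finite $X\subset\mathbb Z^\nu$, let $\mathcal A_X$ be the bounded operators acting on the variables in $X$. Set $\alpha_t^\Lambda(O)=e^{itH_\Lambda}Oe^{-itH_\Lambda}$. We use the Lieb–Robinson estimate for unbounded on-site terms and bounded interactions [15, Theorem 4.1 and (83)]. For arbitrary finite sets $X\subset\Lambda\subset\Lambda'$, $|t|\le T$ and $O\in\mathcal A_X$, it gives
$$\|\alpha_t^{\Lambda'}(O)-\alpha_t^\Lambda(O)\|\le C_T|X|\,e^{-\operatorname{dist}(X,\Lambda'\setminus\Lambda)}\|O\| . \tag{5.1}$$
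The limits $\alpha_t$ form a group of automorphisms of the norm closure of $\bigcup_X\mathcal A_X$.

Let $\omega_0$ be the expectation in the infinite product of copies of $\varphi$, and let $\omega_t=\omega_0\circ\alpha_t$. By (5.1), the marginal of $u_\Lambda(t)$ on $X$ converges in trace norm to a state $\rho_X(t)$ as $\Lambda\uparrow\mathbb Z^\nu$, locally uniformly in $t$. These limits are continuous in $t$ and invariant under translations of $X$.

Define $\mathcal T$ as the set of times at which
$$\operatorname{tr}\rho_X(t)O\le[O]\quad\text{for all finite }X\text{ and all compact self-adjoint }O\text{ on }L^2(\mathbb R^X).$$

*Step 1: The lower bound for $t\notin\mathcal T$.* Choose $X$, $O$ and $\eta>0$ with $\operatorname{tr}\rho_X(t)O\ge[O]+2\eta$. By (5.1), a large cube contains $n\ge c'd$ disjoint translates of $X$ on which the marginals of $u_\Lambda(t)$ satisfy $\operatorname{tr}\rho_jO\ge[O]+\eta$.

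Let $\phi$ be given by Corollary 4.5. For $i\ne j$, the covariance of $\phi(Z_i)$ and $\phi(Z_j)$ equals that of the two corresponding copies of $O_\phi$. By (5.1), their time evolutions are close to operators on disjoint sets when the blocks are distant. The initial state is a product, so the covariance tends to zero with the distance, uniformly in $\Lambda$. Hence $v\to0$ in Corollary 4.5, which proves the limit.

*Step 2: At times in $\mathcal T$ the local distributions are normal.* Let $t\in\mathcal T$, and fix $X$ and $\varepsilon\in(0,1)$. By (5.1), there is a finite $Y\supset X$ such that $\alpha_t(O)$ is within $\varepsilon$ of $\mathcal A_Y$ for all $O\in\mathcal A_X$ with $\|O\|\le1$. Let $P_Y$ project onto $\varphi$ in the variables of $Y$, and set $P=\alpha_{-t}(P_Y)$. Then
$$\omega_t(P)=1,\qquad\|POP-\omega_t(O)P\|\le2\varepsilon .$$

For a large cube $B$, the projection $P'=\alpha^B_{-t}(P_Y)$ is within $\varepsilon$ of $P$. Some finite-rank subprojection of $P'$ thus has expectation greater than $1-2\varepsilon$ in $\rho_B(t)$. Since $t\in\mathcal T$, there is $G\in\mathcal G_{|B|}$ with $\langle G,P'G\rangle>1-2\varepsilon$. It follows that
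$$|\langle G,OG\rangle-\omega_t(O)|\le C\sqrt\varepsilon .$$

Apply this to the Weyl operators $W(z)=e^{iz\cdot\Xi}$ on $X$. The function $z\mapsto\langle G,W(z)G\rangle$ is the characteristic function of a normal law. This class is closed under uniform limits, so it also contains $z\mapsto\omega_t(W(z))$.

*Step 3: The set $\mathcal T$ has no accumulation point.* Suppose that $t_k\in\mathcal T$, $t_k\ne t$ and $t_k\to t$. Let $X$ consist of the origin and its neighbours. Define
$$W_s(z)=e^{-i(s-t)H^0}W(z)e^{i(s-t)H^0},\qquad\chi_s(z)=\omega_s(W_s(z)).$$
The harmonic flow rotates $z$. By Step 2 and continuity, $\chi_{t_k}$ and $\chi_t$ are normal characteristic functions. Duhamel's formula in finite volume and (5.1) give
$$\chi_s(z)-\chi_t(z)=i\int_t^s\omega_{s'}\big([\mathcal U,W_{s'}(z)]\big)\,ds'.$$
Only edges meeting $X$ contribute. The integrand is continuous in $s'$ and bounded uniformly in $z$. Consequently,
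$$\frac{i\,\omega_t([\mathcal U,W(z)])}{\chi_t(z)}=\lim_{k\to\infty}\frac{\log(\chi_{t_k}(z)/\chi_t(z))}{t_k-t}, \tag{5.2}$$
where the logarithms vanish at $z=0$. They are polynomials of degree at most two, and so is the limit.

Take $W=e^{h\partial_0/2}e^{i\xi\cdot x}e^{h\partial_0/2}$ with $h\in\mathbb R$ and $\xi\in\mathbb R^X$. There is $k_h\in L^1(\mathbb R^X)$ such that
$$\omega_t\big(e^{h\partial_0/2}F(x)e^{h\partial_0/2}\big)=\int Fk_h\,dx$$
for all bounded Borel $F$. The Fourier transform of $k_h$ is a slice of $\chi_t$. The position covariance is nondegenerate, since $k_0$ is a density. Hence $k_h$ is a Gaussian.

The commutator $[\mathcal U,W]$ corresponds to $F=\delta_he^{i\xi\cdot x}$, where
$$\delta_h(x)=\sum_{b\sim0}\big(U(x_0-h/2,x_b)-U(x_0+h/2,x_b)\big).$$
By (5.2), the Fourier transform of $\delta_hk_h$ is a polynomial times that of $k_h$. So $\delta_h$ is a polynomial, and being bounded it is constant.

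Setting all $x_b$ equal shows that $U$ has constant increments of step $h$ in its first variable. These increments vanish because $U$ is bounded. Since $h$ is arbitrary and $U$ is symmetric, $U$ is constant. This contradiction completes the proof of part 1.

*Step 4: The upper bound.* This is the classical Dyson expansion for such potentials [2], combined with Maurey's sampling argument [4]. The potential $\mathcal U$ is a superposition of plane waves of total mass at most $\nu d\|\lambda\|$. Both $e^{-isH^0}$ and multiplication by a plane wave preserve $\mathcal G_d$. The Dyson series thus writes $u_\Lambda(t)$ as a superposition of unit Gaussians of total mass at most
$$\sum_{k\geq0}\frac{(\nu d|t|\,\|\lambda\|)^k}{k!}=e^{\nu d|t|\,\|\lambda\|}.$$
Averaging $N$ independent samples gives the stated error in root mean square, and hence for some choice of samples. ∎

## Appendix A. Additional Results

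The next lemma constructs a channel with two properties. Its matrix entries are generated by first-order operators, which allows the dimension count in Proposition 4.1. Its output also carries no more information about another system than the spectrogram does, up to an error $o(\tau)$.

**Lemma A.1 (Entropy comparison for one block).** *Given $m,\beta,\varepsilon$, there are $\tau_0,C>0$ with the following property. Let $0<\tau<\tau_0$ and $\ell=\log(1/\tau)$. Let $\omega$ be regular and $s=s(\omega)$. There are $A_1,\dots,A_s\in\mathscr W_1$, bounded operators $K_0$, $K_\bot$ and $K_a=\sqrt\tau K_0A_a$ for $1\le a\le s$, and a finite-valued function $W$ of the phase space variable $Z$, such that:*

1. *The formula*
$$\mathcal E(\rho)=\sum_{a,b=0}^s\operatorname{tr}(K_a\rho K_b^*)\,|a\rangle\langle b|+\operatorname{tr}(K_\bot\rho K_\bot^*)\,|\bot\rangle\langle\bot| \tag{A.1}$$
*defines a channel.*
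2. *Let $\mu$ be the state proportional to $\operatorname{diag}(1,\tau,\dots,\tau,\tau^{4/3})$. Let $\rho$ be any state on $L^2(\mathbb R^m)\otimes R$ with first marginal $\omega$, where $\dim R<\infty$. Then $\rho_{ER}=(\mathcal E\otimes\mathrm{id})\rho$ satisfies*
$$D(\rho_{ER}\|\mu\otimes\rho_R)\le I(W:R)+C\tau\ell^{-1/2}. \tag{A.2}$$
*Here $I(W:R)$ refers to the measurement $|\varphi_z\rangle\langle\varphi_z|\,dz$ on the first factor of $\rho$.*

*Proof.* After conjugation by a time-frequency shift, we may assume $\operatorname{tr}\omega(1+\hat n)^8\le\beta$. Take the $A_a$ from Lemma 2.2. Set
$$\|O\|_\omega^2=\operatorname{tr}\omega(O^*O+OO^*),$$
and write $\mathcal O(\delta)$ for an operator with $\|\cdot\|_\omega\le C\delta$.

*Step 1: The channel.* Let $P$ project onto $\{\hat n\le\tau^{-1/3}\}$, so that $\|PA_a\|\le C\tau^{-1/6}$. Put $S=\sum_aA_a^*PA_a$ and $\zeta=\tau\|S\|$. Then $\zeta\le C\tau^{2/3}\le1/2$. Define $K_0\ge0$ by
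$$K_0^2=P(I-\tau S-2\zeta^2I)P,$$
so that $0\le K_0^2\le P$. If $\|Pf\|=u$ and $\|(I-P)f\|=v$, then
$$\langle f,(I-\tau S-K_0^2)f\rangle\ge2\zeta^2u^2-2\zeta uv+\tfrac12v^2\ge0 .$$
Hence $\sum_{a=0}^sK_a^*K_a\le K_0^2+\tau S\le I$. Taking $K_\bot=(I-\sum_{a=0}^sK_a^*K_a)^{1/2}$ makes (A.1) a channel.

The moment bound gives $I-P=\mathcal O(\tau^{4/3})$. Consider the operators
$$(I-P)A_a,\qquad A_b^*(I-P)A_a,\qquad PSP-\sum_aA_a^*A_a .$$
They and their adjoints vanish on $\{\hat n\le\tau^{-1/3}-2\}$ and are uniformly bounded relative to $1+\hat n$. So each is $\mathcal O(\tau)$. Using also $\|K_0^2-P\|\le C\tau^{2/3}$, we find for $a,b\ge1$ that
$$\begin{aligned}
K_0^2&=I-\tau\textstyle\sum_aA_a^*A_a+\mathcal O(\tau^{4/3}),& K_a^*K_0&=\sqrt\tau\,\big(A_a^*+\mathcal O(\tau^{1/2})\big),\\
K_b^*K_a&=\tau\big(A_b^*A_a+\mathcal O(\tau^{1/3})\big),& K_\bot^2&=\mathcal O(\tau^{4/3}).
\end{aligned} \tag{A.3}$$

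*Step 2: Quadratic bounds for the entropy.* Let $L(u,v)=\int_0^1u^{1-t}v^t\,dt$ be the logarithmic mean. For a positive definite matrix $\varrho$ with eigenvalues $\lambda_i$, define in its eigenbasis
$$\mathcal B_\varrho(Y)=\sum_{i,k}\frac{|Y_{ik}|^2}{L(\lambda_i,\lambda_k)}=\int_0^\infty\operatorname{tr}\big[Y^*(\varrho+u)^{-1}Y(\varrho+u)^{-1}\big]\,du .$$
This is decreasing and homogeneous of degree $-1$ in $\varrho$. If $\varrho$ and $\varrho+Y$ are states, Taylor's formula gives
$$D(\varrho+Y\|\varrho)=\int_0^1(1-t)\,\mathcal B_{\varrho+tY}(Y)\,dt .$$
We always have $\varrho+tY\ge(1-t)\varrho$, and $Y\le\varrho$ implies $\varrho+tY\le2\varrho$. As in [11], it follows that
$$D(\varrho+Y\|\varrho)\le\mathcal B_\varrho(Y),\qquad D(\varrho+Y\|\varrho)\ge\tfrac14\mathcal B_\varrho(Y)\ \text{ if }Y\le\varrho. \tag{A.4}$$

Restrict $R$ to the support of $\rho_R$, and from now on let $\lambda_i$ be the eigenvalues of $\rho_R$. Let $\Delta(O)$ be the partial trace of $(O\otimes I)\rho$ over the first factor. A purification of $\rho$ can be written as $\sum_i\sqrt{\lambda_i}\,\psi_i\otimes e_i$ with the $\psi_i$ orthonormal. Then $\Delta(O)_{ik}=\sqrt{\lambda_i\lambda_k}\langle\psi_k,O\psi_i\rangle$, and Bessel's inequality gives
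$$\sum_{i,k}|\Delta(O)_{ik}|^2(\lambda_i^{-1}+\lambda_k^{-1})\le\|O\|_\omega^2. \tag{A.5}$$

By (A.4),
$$D(\rho_{ER}\|\mu\otimes\rho_R)\le\sum_{a,b}\Sigma_{ab}(K_b^*K_a-\mu_a\delta_{ab}),\qquad \Sigma_{ab}(O)=\sum_{i,k}\frac{|\Delta(O)_{ik}|^2}{L(\mu_a\lambda_i,\mu_b\lambda_k)}. \tag{A.6}$$
The sum runs over $0\le a,b\le s$ and over $a=b=\bot$. Each $\Sigma_{ab}$ is a squared seminorm. Since $L$ is increasing and homogeneous, (A.5) implies
$$\Sigma_{ab}(O)\le\|O\|_\omega^2/L(\mu_a,\mu_b). \tag{A.7}$$

*Step 3: Information in the spectrogram.* Let $W$ be $Z$ rounded to the grid $\tau\mathbb Z^{2m}$ if $|Z|\le\ell^{1/5}$, and let $W=0$ otherwise. Write $\mathcal I=I(W:R)$.

Suppose that $\phi$ is a real function of $W$ with mean zero and $|\phi|\le M$. Given $W$, draw a sign with probabilities $\frac12(1\pm\phi/M)$. The sign is uniform, and the conditional states of $R$ are $\rho_R\pm\Delta(O_\phi)/M\le2\rho_R$. Monotonicity and (A.4) give
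$$\mathcal B_{\rho_R}(\Delta(O_\phi))\le CM^2\mathcal I. \tag{A.8}$$
The same bound holds for complex $\phi$, by taking real and imaginary parts.

Let $O$ be $A_a^*$ or $A_b^*A_a-\delta_{ab}$. Its symbol $\phi_0$ is a polynomial of degree $p\in\{1,2\}$, with bounded coefficients and mean zero under $Q_\omega$. Put $\phi=\phi_0(W)-\mathbb E\phi_0(W)$. The moment bound gives $\mathbb E|Z|^{16}\le C$, and hence $\mathbb E|\phi_0(Z)-\phi|^2\le C\ell^{-2}$. By (2.2) and (A.8),
$$O=O_\phi+\mathcal O(\ell^{-1}),\qquad\|O_\phi\|_\omega\le C,\qquad\mathcal B_{\rho_R}(\Delta(O_\phi))\le C\ell^{2p/5}\mathcal I. \tag{A.9}$$

*Step 4: A scalar inequality.* For small $\tau$ and all $u,v>0$, we claim that
$$\frac{\tau}{L(u,\tau v)}\le\frac1{\sqrt\ell}\Big(\frac1{L(u,v)}+\frac\tau u\Big). \tag{A.10}$$
The logarithmic mean dominates the geometric mean, so the left side is at most $\sqrt{\tau/(uv)}$. There are three cases.

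* If $u\le\sqrt\tau\,v$, then $1/L(u,v)\ge\ell/(2v)$, while $\sqrt{\tau/(uv)}\le\frac1{2\sqrt\ell}(\ell/v+\tau/u)$.
* If $\sqrt\tau\,v\le u\le v$, then $L(u,v)\sqrt{\tau/(uv)}\le\sqrt{\tau v/u}\le\tau^{1/4}$.
* If $u\ge v$, restricting the integral defining $L$ to $[0,\frac12]$ gives $L(u,\tau v)\ge\frac12\sqrt\tau\,L(u,v)$.

In each case (A.10) follows.

*Step 5: Summation.* We estimate the terms of (A.6) using (A.3), (A.7) and (A.9).

The term $a=b=0$ is at most $C\tau^2$, and the term $a=b=\bot$ is at most $C\tau^{4/3}$. Each term with $1\le a,b\le s$ is at most
$$C\tau\ell^{4/5}\mathcal I+C\tau\ell^{-2}.$$

The terms $(0,a)$ and $(a,0)$ are equal. In the first of them the operator is $\sqrt\tau(O_\phi+\mathcal O(\ell^{-1}))$, with $p=1$. Since $L(1,\tau)\asymp1/\ell$, the remainder contributes at most $C\tau/\ell$. By (A.10), (A.5) and (A.9), the main part contributes at most
$$C\sum_{i,k}\frac{\tau|\Delta(O_\phi)_{ik}|^2}{L(\lambda_i,\tau\lambda_k)}\le\frac C{\sqrt\ell}\big(\ell^{2/5}\mathcal I+\tau\big).$$

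Altogether,
$$D(\rho_{ER}\|\mu\otimes\rho_R)\le C\ell^{-1/10}\mathcal I+C\tau\ell^{-1/2}.$$
For small $\tau$ the coefficient of $\mathcal I$ is at most one, which proves (A.2). ∎
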